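\documentclass[11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Heat}{\mathsf H}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\sf Hearing Convex Polyhedral Rooms\\ with a Small, Generically Placed Microphone Array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a few impulse responses determine a room when sound obeys the exact wave equation with rigid walls, diffraction included. Let the room be a convex polyhedron containing a point source and a sufficiently small tetrahedral array, whose center avoids a closed null set. We prove that five microphones distinguish it from \emph{every other convex room, curved or not}, provided no wall is first reached at a corner. This proviso holds for all cuboids and all convex right prisms. Without it, nine microphones distinguish the room from every other convex polyhedron, with any number of walls. Walls need not return a first-order echo. The recording time is at most twice the diameter divided by the speed of sound, and it is optimal up to the size of the array. The main tool is a domain monotonicity inequality for Neumann Green functions with large parameter, uniform over nested convex domains whose boundaries may touch. In the five-microphone setting, we deduce that least squares fitting over compact classes of convex shapes is consistent for Gaussian-filtered, sampled, noisy data.
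\end{abstract}

\section{Introduction}

\subsection{From echoes to the full wave field}

Deleforge, Foy, Privat and Sprunck \cite{DFPS} consider a version of Kac's question \cite{Kac} that is suited to acoustics. A source emits one impulse, a compact array records the response for a short time, and one looks for the room. They assume that the room is a cuboid. The response is then a sum of spherical waves issued from image sources, which they locate by sparse recovery. Their conclusion raises the problem of more general shapes. It names one obstacle, the occlusion of image sources, and suggests treating the boundary itself as the unknown of the wave equation.

Such a program needs a uniqueness theorem, and two difficulties stand in the way.
\begin{itemize}
\item In a general polyhedron the image source model is not exact. Reflections of all orders are mixed with waves diffracted by edges and corners, and some walls send no first-order echo to the array.
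\item If the walls are not known to be flat, the unknown is a function of two variables, whereas the data are a few functions of one variable.
\end{itemize}
Even for a cuboid, one may therefore ask whether the recordings show that the room is a cuboid. We prove that, among convex rooms and for a small generically placed array, they do. Convexity plays the part that positivity plays in sparse measure recovery: it lets a sparse object, here a polyhedron, be identified within an infinite dimensional class.

\subsection{State of the art}

The closest uniqueness results are set in ray acoustics. Dokmani\'c, Parhizkar, Walther, Lu and Vetterli \cite{DPWLV} recover a convex polyhedron from its first-order echoes at four or more generic microphones. Boutin and Kemper \cite{BK} show that a rigid array of four microphones in a generic pose detects each wall whose first-order echo reaches all four, and detects no false wall. The data in these theorems are lists of first-order arrival times, and the walls are known to be flat. For cuboids, the model of Allen and Berkley \cite{AB} is inverted numerically in \cite{DFPS,SDPF}. On the negative side, there are non-congruent, non-convex polygons that sound the same when struck and heard at one special point \cite{BCDS}.

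For the exact equation, one incident wave determines a polyhedral obstacle among polyhedral obstacles \cite{AR,EY}, and corners can be identified from diffracted waves \cite{BCLX}. These results use a continuum of receivers. Ikehata's enclosure method \cite{Ik} extracts, from the Laplace transform of a finite recording, the first ellipsoid with foci at the emitter and the receiver that touches an obstacle. We use this idea repeatedly, in the presence of the walls already found.

To do so, we must show that cutting a piece off a convex room cannot go unheard. This is a question of domain monotonicity. Chavel \cite{Ch} conjectured that the Neumann heat kernel decreases when a convex domain grows. This holds if a ball centered at one of the two points fits between the domains \cite{Ch,Ke}, and it is false in general \cite{BB}. Small-time results were obtained by Carmona and Zheng \cite{CZ} and by Hsu \cite{Hsu}. To our knowledge, they do not cover non-smooth domains sharing part of their boundary, which is the case we need.

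\subsection{Main contributions and organization of the article}

Section~\ref{sec:model} describes the measurements and states two uniqueness theorems. Both concern a convex polyhedral room with rigid walls, and an array that is generically centered and small enough for that room and placement. Theorem~\ref{th:convex} uses five microphones and allows any convex competitor, under the assumption that no wall is first reached at a corner. Theorem~\ref{th:poly} uses nine microphones and drops this assumption, for convex polyhedral competitors.

Section~\ref{sec:green} proves the monotonicity inequality, Theorem~\ref{th:mono}. It is a quantitative form of Chavel's inequality for the resolvent with large parameter and for points away from the boundary. Section~\ref{sec:proofs} recovers the walls one at a time. The outer microphones confine the competitor so tightly that it can only produce a new sound at an inner microphone from the same place as the true room. Section~\ref{sec:optim} applies Theorem~\ref{th:convex} to shape optimization with discrete data.

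\section{Modeling of the inverse problem}\label{sec:model}

\subsection{The direct problem}

We set the speed of sound to $1$. A \emph{room} is a bounded convex open set $\Omega\subset\R^3$. The pressure $p=p^{\Omega,s}$ created by a source $s\in\Omega$ solves
\[
\partial_t^2p-\Delta p=\delta(t)\delta(x-s)\ \text{ in }\Omega\times\R,\qquad \partial_\nu p=0\ \text{ on }\partial\Omega\times\R,\qquad p=0\ \text{ for }t<0.
\]
Let $(\omega_k^2,f_k)$ be the normalized Neumann eigenpairs, and let $m\in\Omega\setminus\{s\}$. The series
\begin{equation}\label{eq:series}
\sum_k f_k(s)f_k(m)\frac{\sin \omega_kt}{\omega_k}
\end{equation}
converges in $\mathcal S'(\R)$ and vanishes for $|t|<|s-m|$. Its part in $t>0$ is the impulse response $p^{\Omega,s}(m,\cdot)$. The Laplace transform of this response at $\lambda>0$ is $G^\Omega_\lambda(s,m)$, the Neumann Green function of $-\Delta+\lambda^2$.

We use a classical consequence of the Paley--Wiener and Phragm\'en--Lindel\"of theorems. If $h\in\mathcal S'(\R)$ is supported in $[0,\infty)$ and has Laplace transform $\hat h$, then
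\begin{equation}\label{eq:PW}
h=0\text{ on }(-\infty,T)\iff \hat h(\lambda)=O(e^{-\lambda T'})\text{ as }\lambda\to+\infty,\text{ for all }T'<T.
\end{equation}

\subsection{An infinite dimensional inverse problem}

\paragraph{The array}
Fix $\alpha>0$, and vectors $a_1,\dots,a_4$ of norm at most $1$ whose convex hull contains $B(0,2\alpha)$. An \emph{$\alpha$-array} of center $o$ and size $\rho$ consists of the points
\[
m_0=o,\qquad m_i=o+\rho a_i,\qquad m_{4+i}=o+\tfrac12\rho a_i\qquad(1\leq i\leq4).
\]
We call $m_1,\dots,m_4$ the outer microphones and the others the inner microphones. All coordinates are taken in the frame of the array. The source is unknown.

\paragraph{The placement}
Let $\Omega$ be a polyhedral room, with closed walls $F_j$ and corresponding open half-spaces $H_j\supset\Omega$. Its boundary is partitioned into \emph{cells}: open faces, open edges and vertices. For $m\in\Omega$, put
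\[
\varphi_m(x)=|s-x|+|x-m|,\qquad \tau_j(m)=\min_{F_j}\varphi_m .
\]
Above the level $|s-m|$, the sublevel sets of $\varphi_m$ are solid ellipsoids. The minimum is therefore attained at a single point $q_j(m)$, where we say that the wall is \emph{first reached}. If $q_j(m)$ is in the open face, it is the reflection point of a first-order echo. If the first-order image source of $F_j$ is occluded, then $q_j(m)$ lies on an edge or at a vertex.

\begin{definition}
A point $o\in\Omega$ is \textbf{regular} for $(\Omega,s)$ if:
\begin{enumerate}[(R1)]
\item for each $j$, the cell containing $q_j(m)$ is the same for all $m$ near $o$;
\item $\tau_j(o)=\tau_k(o)$ only when $q_j(o)=q_k(o)$;
\item for each vertex $v$, the point $o$ is off the line through $s$ and $v$, and the numbers $\angle(s-v,w)+\angle(w,o-v)$ are distinct as $w$ runs over the directions of the edges leaving $v$.
\end{enumerate}
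\end{definition}

\begin{lemma}\label{lem:regular}
For every polyhedral room $\Omega$ and every $s\in\Omega$, the regular points form an open subset of $\Omega$ of full measure.
\end{lemma}

\begin{proof}
The maps $q_j$ are continuous and semialgebraic, so (R1) fails only on the boundaries of finitely many semialgebraic sets. The function $\tau_j$ is $C^1$, and its gradient at $m$ is the unit vector from $q_j(m)$ to $m$. If (R2) fails, then $q_j(o)$ and $q_k(o)$ are distinct points of one ellipsoid with focus $o$, so these gradients differ. Thus $o$ lies in the regular part of $\{\tau_j=\tau_k\}$, which is null. In (R3), the difference of the numbers attached to $w$ and $w'$ has a nonzero gradient in $o$ off the plane $v+\operatorname{span}(w,w')$. Hence almost every point is regular.

Conditions (R1) and (R3) are open. If (R1) holds and $q_j(o)=q_k(o)$, then $q_j=q_k$ near $o$, since both minimize $\varphi_m$ on the same cell. So (R2) also persists near a regular point.
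\end{proof}

\paragraph{The results}
The recording time will be
\[
T_*=\max_{\overline\Omega}\varphi_o\leq 2\operatorname{diam}\Omega .
\]

\begin{theorem}\label{th:convex}
Let $\Omega$ be a convex polyhedral room, let $s\in\Omega$, and let $o$ be regular. Assume that no $q_j(o)$ is a vertex. There is $\rho_0=\rho_0(\Omega,s,o,\alpha)>0$ such that the following holds for every $\alpha$-array of center $o$ and size $\rho<\rho_0$. Let $\Omega'$ be \textbf{any bounded convex open set} containing $m_0,\dots,m_4$ and a source $s'$ distinct from them. If
\begin{equation}\label{eq:data}
p^{\Omega',s'}(m_i,\cdot)=p^{\Omega,s}(m_i,\cdot)\quad\text{on }(-\infty,T_*)
\end{equation}
for $0\leq i\leq4$, then $\Omega'=\Omega$ and $s'=s$.
\end{theorem}

\begin{theorem}\label{th:poly}
Let $\Omega$ be \textbf{any convex polyhedral room}, let $s\in\Omega$, and let $o$ be regular. There is $\rho_0=\rho_0(\Omega,s,o,\alpha)>0$ such that the following holds for every $\alpha$-array of center $o$ and size $\rho<\rho_0$. Let $\Omega'$ be a convex polyhedral room containing $m_0,\dots,m_8$ and a source $s'$ distinct from them. If \eqref{eq:data} holds for $0\leq i\leq8$, then $\Omega'=\Omega$ and $s'=s$.
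\end{theorem}

In both statements the competitor $\Omega'$ may be chosen after the array. It satisfies no genericity condition, and it may have features much smaller than $\rho$.

\begin{remark}[Cuboids and prisms]
The assumption on vertices holds when each wall returns a first-order echo from its open face. It also holds, for all $s$ and $o$, when $\Omega=Q\times(0,L)$ with $Q$ a convex polygon. Indeed, the reflection points on the floor and the ceiling lie over the segment joining the projections of $s$ and $o$, hence over $Q$. On a vertical wall, $\varphi_o$ decreases upward at floor level and downward at ceiling level, so its minimum is at neither level.
\end{remark}

\begin{remark}[The recording time]
One cannot replace $T_*$ by any $T<T_*-\rho$. Cut off a small corner of $\Omega$ at a vertex where $\varphi_o=T_*$. All the $\varphi_{m_i}$ exceed $T$ on the removed piece. By Corollary~\ref{cor:arrival}(i) below and \eqref{eq:PW}, the recordings are unchanged before time $T$.
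\end{remark}

\section{Analysis of the Neumann Green function}\label{sec:green}

\subsection{A monotonicity inequality}

Corners will lead us to spherical polygons, so in this section $X$ is $\R^3$ or $\Sph$, with distance $d$. A \emph{convex domain} is a room in the first case, and a geodesically convex open subset of an open hemisphere in the second. We fix $s\neq m$ and write $\varphi_m=d(s,\cdot)+d(\cdot,m)$.

\begin{theorem}\label{th:mono}
For every $\delta>0$ there is $\lambda_0(\delta)$ with the following property. Let $U\subset V$ be convex domains of diameter at most $1/\delta$ that contain $B(s,\delta)$ and $B(m,\delta)$. Then, for $\lambda\geq\lambda_0(\delta)$,
\[
\boxed{\;G^U_\lambda(s,m)-G^V_\lambda(s,m)\ \geq\ \int_{V\setminus U}e^{-\lambda\varphi_m(x)}\,dx.\;}
\]
\end{theorem}

For convex domains $U\subset V$ containing $s$ and $m$, define the \emph{first arrival time}
\[
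t_m(U,V)=t_m(V,U)=\inf\{\varphi_m(x):x\in V\setminus\overline U\}\in(d(s,m),+\infty].
\]
We say that $U$ and $U'$ \emph{sound alike at $m$ until $T$} if $G^U_\lambda(s,m)-G^{U'}_\lambda(s,m)=O(e^{-\lambda T'})$ for all $T'<T$. We write $\cl$ for closure.

\begin{corollary}\label{cor:arrival}
All domains below are convex and contain $s$ and $m$.
\begin{enumerate}[(i)]
\item If $U\subsetneq V$, then $-\lambda^{-1}\log\big(G^U_\lambda(s,m)-G^V_\lambda(s,m)\big)\to t_m(U,V)$ as $\lambda\to+\infty$.
\item Let $U,U'$ sound alike at $m$ until $T$. If $V$ contains both or is contained in both, then $\min(T,t_m(U,V))=\min(T,t_m(U',V))$.
\item Let $U,U'\subset K$ sound alike at $m$ until $T$. Suppose that $\varphi_m$ has a unique minimizer $q$ on $\cl(K\setminus\overline{U'})$, that $\varphi_m(q)<T$, and that $U\subset U'$ near $q$. Then $q\notin\cl(U'\setminus\overline U)$.
\end{enumerate}
\end{corollary}

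\subsection{Proof of Theorem~\ref{th:mono}}

We show that $|\nabla\log G_\lambda|$ stays strictly below $\lambda$ on the boundary (Lemma~\ref{lem:boundary}). This fixes the sign in Hadamard's variation formula.

In this subsection, domains are convex, have diameter at most $1/\delta$ and contain a ball of radius $\delta$. Constants, and error terms as $\lambda\to+\infty$, are uniform over such domains. In particular, they do not depend on the curvature of the boundary.

\paragraph{Approximation}
Every convex domain $U$ is an increasing union of smooth convex domains $U_k\Subset U$ with positively curved boundary. On $\Sph$, one sees this in the gnomonic chart, which preserves convexity. Moreover, $G^{U_k}_\lambda(\cdot,y)\to G^U_\lambda(\cdot,y)$ in $C^\infty_{\rm loc}(U\setminus\{y\})$. To check this, subtract a cut-off fundamental solution. The remainders solve Neumann problems with a fixed compactly supported right-hand side, so they are bounded in $H^1(U_k)$. Since $H^1(U)$ restricts to $H^1(U_k)$, any weak limit solves the variational problem in $U$. Interior regularity gives the stated convergence.

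\begin{lemma}\label{lem:bounds}
Fix $d_0>0$ and write $d=d(x,y)$. For large $\lambda$, we have $G^U_\lambda(x,y)\geq c\lambda^{-1/2}e^{-\lambda d}$. If $d\geq d_0$, we also have
\[
G^U_\lambda(x,y)\leq e^{-\lambda d+o(\lambda)},\qquad |\nabla_xG^U_\lambda(x,y)|\leq2\lambda\, G^U_\lambda(x,y).
\]
\end{lemma}

\begin{proof}
By approximation we may take $U$ smooth. Let $n=\dim X$, and let $\Heat=\Heat_t(x,y)$ be the Neumann heat kernel. The estimates of Li and Yau \cite{LY}, for compact manifolds with nonnegative Ricci curvature and convex boundary, give for each $\varepsilon\in(0,1)$
\begin{equation}\label{eq:LY}
\frac{|\nabla_x\Heat|^2}{\Heat}\leq\partial_t\Heat+\frac n{2t}\Heat,\qquad
\frac{e^{-d^2/4t}}{(4\pi t)^{n/2}}\leq\Heat\leq C_\varepsilon(1+t^{-n/2})\,e^{-d^2/((4+\varepsilon)t)}.
\end{equation}
Here the lower bound is their Harnack inequality with initial time tending to $0$. In the upper bound we used $|U\cap B(x,r)|\geq c\min(r,1)^n$, which follows from convexity.

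The two bounds on $G=\int_0^\infty e^{-\lambda^2t}\Heat\,dt$ follow by integration. By the Cauchy--Schwarz inequality and an integration by parts,
\[
|\nabla G|^2\leq G\Big(\lambda^2G+\frac n2\int_0^\infty e^{-\lambda^2t}\,\Heat\,\frac{dt}t\Big).
\]
The range $t\geq\lambda^{-3/2}$ contributes at most $\lambda^{3/2}G$ to the integral. The remaining range contributes $O(e^{-c\lambda^{3/2}})=o(G)$. This proves the gradient bound.
\end{proof}

Now let $U$ be smooth, with $B(s,\delta)\subset U$, and put
\[
u=G^U_\lambda(\cdot,s),\qquad r=d(\cdot,s),\qquad e=-\nabla r,\qquad \xi=\frac{\nabla u}{\lambda u}.
\]
On $\Sph$, the antipode of $s$ is at distance at least $\delta$ from $U$. So in both geometries $r$ has bounded derivatives on $\overline U$ away from $s$.

For a tangent vector $\zeta$ at $x$, set $J\zeta=\zeta$ in $\R^3$ and $J\zeta=x\times\zeta$ in $\Sph$. Thus $J$ maps each tangent space isometrically into $\R^3$. The components of $J\nabla u$ are derivatives of $u$ along Killing fields, so they solve $\Delta f=\lambda^2f$ away from $s$.

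\begin{lemma}\label{lem:interior}
For each $d_0>0$, we have $\xi-e\to0$ uniformly at distance at least $d_0$ from $\partial U\cup\{s\}$.
\end{lemma}

\begin{proof}
Let $\mathcal Lf=u^{-1}(\Delta-\lambda^2)(uf)=\Delta f+2\lambda\,\xi\cdot\nabla f$, and let $w=\lambda^{-1}\log u+r$. Direct computation gives
\[
\mathcal L(J\xi)=0,\qquad \mathcal Lw=\lambda|\xi-e|^2+\Delta r .
\]
Take $y$ as in the statement and $0<a<\min(1,d_0/2)$. On $\overline B(y,a)$, Lemma~\ref{lem:bounds} gives $w=o(1)$ and $|\xi|\leq2$. The function
\[
Y=|J\xi-Je(y)|^2+a^{-3}w-10a^{-2}d(\cdot,y)^2
\]
is at least $-o(1)$ at $y$ and at most $-1+o(1)$ on $\partial B(y,a)$. It therefore attains its maximum at an interior point $z$, where
\[
0\geq\mathcal LY(z)\geq a^{-3}\lambda|\xi-e|^2(z)-80\lambda/a-C_a .
\]
Hence $|\xi-e|^2(z)\leq80a^2+o(1)$, and
\[
|\xi-e|^2(y)\leq Y(z)+o(1)\leq|J\xi(z)-Je(y)|^2+o(1)\leq Ca^2+o(1).
\]
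The constant $C$ does not depend on $a$, which is arbitrarily small.
\end{proof}

\begin{lemma}\label{lem:boundary}
There is $\vartheta=\vartheta(\delta)<1$ such that $|\nabla u|\leq\vartheta\lambda u$ on $\partial U$ for all large $\lambda$.
\end{lemma}

\begin{proof}
We use a maximum principle with an invariant convex set, in the spirit of \cite{We}.

\emph{The invariant set.} Since $U$ is convex and contains $B(s,\delta)$, the angle between $e$ and $\partial U$ is bounded below in terms of $\delta$. Fix $x_0\in\partial U$ and put $e_0=Je(x_0)$. There is $\beta=\beta(\delta)\in(0,1)$ such that, for all small enough $r_0<\delta/2$,
\begin{equation}\label{eq:transv}
J\zeta\cdot e_0<\beta\quad\text{for every unit vector $\zeta$ tangent to $\partial U$ within distance $r_0$ of $x_0$.}
\end{equation}
Let $\mathcal A=\conv(\overline B(0,\beta)\cup\{e_0\})\subset\R^3$, with support function $h_{\mathcal A}$. Define
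\[
W=u\,\dist(J\xi,\mathcal A)=\max_{|\theta|\leq1}\big(\lambda^{-1}\theta\cdot J\nabla u-h_{\mathcal A}(\theta)u\big).
\]
This is a maximum of solutions of $\Delta f=\lambda^2f$, and $W\leq2u$ within distance $r_0$ of $x_0$.

If a unit vector $\theta$ satisfies $\theta\cdot e_0\leq\beta$, then $\dist(t\theta,\mathcal A)=(t-\beta)_+$ for $t\geq0$. Since $\xi$ is tangent to $\partial U$, it follows from \eqref{eq:transv} that
\begin{equation}\label{eq:Wbdry}
W=(\lambda^{-1}|\nabla u|-\beta u)_+\quad\text{near }\partial U\cap\overline B(x_0,r_0).
\end{equation}
On $\partial U$ we have $\partial_\nu u=0$ and $\partial_\nu|\nabla u|^2=-2\,\mathrm{II}(\nabla u,\nabla u)\leq0$, where $\mathrm{II}\geq0$ is the second fundamental form.

\emph{A barrier.} Let $\epsilon(x)=d(x_0,x)+r(x)-r(x_0)$ be the length of the detour through $x$, and let
\[
D=\{x\in\overline U:\ d(x_0,x)\leq r_0,\ \epsilon(x)\leq\eta\}.
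\]
The point of the geodesic $[x_0,s]$ at distance $r_0$ from $x_0$ is at distance at least $cr_0$ from $\partial U$. Choose $\eta=\eta(\delta,r_0)>0$ so small that $D\cap\{d(x_0,\cdot)=r_0\}$ lies within $cr_0/2$ of that point. On this set, Lemma~\ref{lem:interior} gives, for large $\lambda$,
\begin{equation}\label{eq:cap}
W\leq u\,|J\xi-e_0|\leq C_0r_0u,\qquad C_0=C_0(\delta).
\end{equation}

Next, cover $\overline U\cap\{\epsilon=\eta\}$ by a bounded number of balls $B(y_k,\eta/10)$ that meet it, with $y_k\in U$. Put
\[
b=\sum_ke^{-\lambda(r(y_k)-\eta/2)}\,G^U_\lambda(\cdot,y_k).
\]
On $D\cap\{\epsilon=\eta\}$, Lemma~\ref{lem:bounds} gives
\begin{equation}\label{eq:side}
b\geq e^{-\lambda(r-3\eta/10)-o(\lambda)}\geq2u\geq W.
\end{equation}
We also have $2d(x_0,y_k)\geq\epsilon(y_k)\geq4\eta/5$. Hence
\[
b(x_0)\leq e^{-\lambda(r(x_0)+3\eta/10)+o(\lambda)}=o(u(x_0)).
\]

\emph{Comparison.} Suppose that $Y=W-C_0r_0u-b$ has a positive maximum over $D$, at a point $z$. Then $z$ is not one of the poles $y_k$. By \eqref{eq:cap} and \eqref{eq:side}, it is a local maximum of $Y$ in $\overline U$.

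If $z\in U$, replace $W$ by the solution that realizes the maximum defining $W(z)$. We obtain a solution of $\Delta f=\lambda^2f$ with a positive local maximum, which is impossible.

If $z\in\partial U$, then $W(z)>0$, so $Y$ is smooth near $z$ by \eqref{eq:Wbdry}. It satisfies $\Delta Y\geq\lambda^2Y>0$ near $z$, and $\partial_\nu Y(z)\leq0$. This contradicts Hopf's lemma.

Therefore $Y(x_0)\leq0$, which gives $|\xi(x_0)|\leq\beta+C_0r_0+o(1)$. It remains to choose $r_0$ with $\beta+C_0r_0<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
By approximation, after halving $\delta$, we may assume that $U\Subset V$ are smooth with positively curved boundaries. The Minkowski combinations $U_t=(1-t)U+tV$, formed in the gnomonic chart if $X=\Sph$, are smooth and convex. They grow with normal velocity $\mathsf v>0$. Let $u_t=G^{U_t}_\lambda(\cdot,s)$ and $v_t=G^{U_t}_\lambda(\cdot,m)$. Hadamard's formula for the Neumann problem (see \cite[Chapter 5]{HP}) reads
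\[
-\frac d{dt}G^{U_t}_\lambda(s,m)=\int_{\partial U_t}\big(\nabla u_t\cdot\nabla v_t+\lambda^2u_tv_t\big)\,\mathsf v .
\]
By Lemmas~\ref{lem:boundary} and~\ref{lem:bounds}, the bracket is at least
\[
(1-\vartheta^2)\lambda^2u_tv_t\geq c\lambda e^{-\lambda\varphi_m}\geq e^{-\lambda\varphi_m}
\]
for $\lambda\geq\lambda_0(\delta)$. Integrating over $t\in[0,1]$ gives the result.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:arrival}}

We first record an identity. Let $U,U'$ be convex domains containing points $x\neq y$. Let $\chi$ be a smooth cutoff, equal to $1$ near $x$ and $y$, such that $U$ and $U'$ coincide near its support. Put $u=G^U_\lambda(\cdot,x)$ and $v=G^{U'}_\lambda(\cdot,y)$. Test the equation of $v$ with $\chi u$, test that of $u$ with $\chi v$, and subtract. This gives
\begin{equation}\label{eq:compare}
G^U_\lambda(x,y)-G^{U'}_\lambda(x,y)=\int_U\nabla\chi\cdot(u\nabla v-v\nabla u).
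\end{equation}

(i) Write $t=t_m(U,V)$. Theorem~\ref{th:mono} bounds the difference from below by $e^{-\lambda t-o(\lambda)}$. The two domains coincide in $\{\varphi_m<t\}$. Apply \eqref{eq:compare} with $\chi=1$ on $\{\varphi_m\leq t-2\varepsilon\}$ and $\chi=0$ on $\{\varphi_m\geq t-\varepsilon\}$. Lemma~\ref{lem:bounds} then gives the upper bound $e^{-\lambda(t-2\varepsilon)+o(\lambda)}$, for every small $\varepsilon>0$.

(ii) Apply (i) to $G^U_\lambda-G^V_\lambda$ and to $G^{U'}_\lambda-G^V_\lambda$.

(iii) Let $V=U\cap U'$. The set $\cl(U\setminus\overline{U'})$ is a compact subset of $\cl(K\setminus\overline{U'})$ that misses $q$. Hence $t_m(U,V)>\varphi_m(q)$. By (ii), $t_m(U',V)>\varphi_m(q)$, so $q\notin\cl(U'\setminus\overline U)$. \qed

\section{Recovering the walls one at a time}\label{sec:proofs}

\subsection{The first unknown wall}\label{sec:first}

This subsection is common to both theorems. Let $o$ be regular, and assume \eqref{eq:data} at the five or nine microphones in use. For small $\rho$, we have $|s-m_i|<\tau_j(m_i)<T_*$ for all $i,j$.

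By \eqref{eq:PW} and Lemma~\ref{lem:bounds}, $|s'-m_i|=|s-m_i|$. The outer microphones are not coplanar, so $s'=s$. Thus $\Omega$ and $\Omega'$ sound alike at each microphone until $T_*$.

Call $F_j$ \emph{known} if $\Omega'\subset H_j$. If every wall is known, then $\Omega'\subset\Omega$, and Corollary~\ref{cor:arrival} gives $t_o(\Omega',\Omega)\geq T_*$. Since $\varphi_o<T_*$ in $\Omega$, this forces $\Omega'=\Omega$.

\emph{We therefore assume that some wall is unknown, and seek a contradiction.} Constants, and smallness conditions on $\rho$, will depend only on $(\Omega,s,o,\alpha)$ and on the set of known walls. There are finitely many such sets, so $\rho_0$ will not depend on $\Omega'$.

Let $K$ be the intersection of the known half-spaces with a very large ball. It contains both rooms. Choose an unknown wall $F_j$ with the least value of $\tau_j(o)$, and put
\[
q=q_j,\qquad\tau=\tau_j,\qquad E_m=\{\varphi_m<\tau(m)\}.
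\]
For $m$ near $o$, we claim that
\begin{equation}\label{eq:touch}
q(m)\text{ is the unique minimizer of }\varphi_m\text{ on }\cl(K\setminus\overline\Omega).
\end{equation}
Indeed, this set contains $F_j$. If $x$ belongs to it, the segment $[s,x]$ meets an unknown wall at a point $y$, and $\varphi_m(y)<\varphi_m(x)$ unless $y=x$. Finally, by (R1) and (R2), each unknown wall $F_k$ satisfies $\tau_k(m)>\tau(m)$ or $q_k(m)=q(m)$.

Corollary~\ref{cor:arrival}(ii) now gives, at each microphone $m$,
\begin{equation}\label{eq:incl}
t_m(\Omega',K)=\tau(m),\qquad K\cap E_m\subset\Omega\cap\Omega'.
\end{equation}

Let $A$ be the affine hull of the cell containing $q(o)$. Fix a ball $B$ centered at $q(o)$ that meets only those planes $\partial H_k$ which pass through $q(o)$. A smooth ellipsoid through a point of an edge, or through a vertex, cannot lie in $\Omega$ near that point. By \eqref{eq:touch}, we are therefore in one of three cases.
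\begin{itemize}
\item \emph{Face case.} $A=\partial H_j$ and $B\subset K$.
\item \emph{Edge case.} $A$ is a line, the other wall $F_k$ along it is known, and $K\cap B=H_k\cap B$. The plane $\Pi=\partial H_k$ is transversal to $\partial E_o$ at $q(o)$.
\item \emph{Vertex case.} $A=\{v\}$, and at least one wall through $v$ is known.
\end{itemize}

The shape of the array enters through the following elementary fact.

\begin{lemma}\label{lem:taylor}
Suppose that $B(m,\alpha\rho)\subset\conv(y_1,\dots,y_4)\subset\overline B(o,\rho)$. If $g\in C^2(\overline B(o,\rho))$, $g(m)=0$ and $g(y_i)\geq0$ for all $i$, then $|\nabla g(m)|\leq 2\alpha^{-1}\rho\,\sup|D^2g|$.
\end{lemma}

\begin{proof}
For some $i$ we have $\nabla g(m)\cdot(y_i-m)\leq-\alpha\rho|\nabla g(m)|$. Taylor's formula then gives $0\leq-\alpha\rho|\nabla g(m)|+2\rho^2\sup|D^2g|$.
\end{proof}

The lemma applies to each inner microphone with $y_i=m_i$. It also applies to $m_0$ with $y_i=m_{4+i}$.

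\begin{lemma}\label{lem:lock}
If $\rho$ is small and $m$ is an inner microphone in use, then $q(m)$ is the unique minimizer of $\varphi_m$ on $\cl(K\setminus\overline{\Omega'})$.
\end{lemma}

\begin{proof}
Let $x$ be a minimizer. By \eqref{eq:incl}, $x\in\partial E_m$ and $\varphi_{m_i}(x)\geq\tau(m_i)$ for $1\leq i\leq4$. Write $\omega(x)=(m-x)/|m-x|$. The ellipsoid is a smooth radial graph about its focus $m$, so
\begin{equation}\label{eq:radial}
|x-q(m)|\leq C\,|\omega(x)-\omega(q(m))|.
\end{equation}

Let $A'$ be a point, line or plane that misses $[s,y]$, and put $\tau_{A'}(y)=\min_{A'}\varphi_y$. The minimum is unique and non-degenerate, so its value and location are smooth in $(A',y)$. The gradient of $\tau_{A'}$ at $y$ is the unit vector from the minimizer to $y$. By (R1), $\tau=\tau_A$ near $o$.

\emph{A first estimate.} Apply Lemma~\ref{lem:taylor} to $g(y)=\varphi_y(x)-\tau(y)$. Its Hessian is bounded, and $\nabla g(m)=\omega(x)-\omega(q(m))$. By \eqref{eq:radial}, $|x-q(m)|\leq C\rho$.

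\emph{A tangent subspace.} Define $A'$ to be $\{x\}$ in the vertex case, and the tangent plane to $\partial E_m$ at $x$ in the face case. In the edge case, let it be the tangent line at $x$ parallel to $\Pi$. Then $A'$ depends smoothly on $x$, equals $A$ when $x=q(m)$, and satisfies $\tau_{A'}(m)=\tau(m)$. We claim that
\begin{equation}\label{eq:outer}
\tau_{A'}(m_i)\geq\tau(m_i)\qquad(1\leq i\leq4).
\end{equation}
We already know this in the vertex case. In the other cases, suppose that the minimizer $z$ of $\varphi_{m_i}$ on $A'$ lies in $E_{m_i}$. By the first estimate, $x$ and $z$ belong to $B$.

If $x\in K$, then $z\in K$, so $z\in\Omega'$ by \eqref{eq:incl}. But $x\notin\Omega'$, and $\Omega'$ contains $E_m$ near $x$. The tangent plane to $\partial E_m$ at $x$ therefore supports $\Omega'$. It contains $z$, which is a contradiction.

If $x\notin K$, we are in the edge case and $x,z\in\Pi$. The planar convex set $\overline{\Omega'}\cap\Pi$ contains the ellipse $E_m\cap\Pi$ near $x$. It also contains a neighborhood in $\Pi$ of the point $z$, which lies on the tangent line at $x$. So it has no supporting line at $x$, and it contains a disk about $x$. Joining this disk to $s$, we see that $\overline{\Omega'}$ contains a neighborhood of $x$ in $\overline K$. This contradicts $x\in\cl(K\setminus\overline{\Omega'})$, and \eqref{eq:outer} is proved.

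\emph{Conclusion.} Apply Lemma~\ref{lem:taylor} to $g=\tau_{A'}-\tau_A$. Its gradient at $m$ is again $\omega(x)-\omega(q(m))$, but its Hessian is now at most $C|x-q(m)|$. Hence $|x-q(m)|\leq C\rho|x-q(m)|$, and $x=q(m)$ for small $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:convex}}\label{sec:faceedge}

The vertex case is excluded by assumption. We rule out the other two cases, using only $m_0,\dots,m_4$.

\emph{Face case.} By Lemma~\ref{lem:lock}, $q(o)\notin\Omega'$. By \eqref{eq:incl}, $\Omega'$ contains $E_o$ near $q(o)$. So the tangent plane $\partial H_j$ supports $\Omega'$, and $F_j$ is known. This is a contradiction.

\emph{Edge case.} The coordinate of $q(y)$ along $A$ is a weighted mean of those of $s$ and $y$. The weights are positive and depend only on the distances of $s$ and $y$ to $A$. This coordinate thus has a nonzero gradient in $y$. By Lemma~\ref{lem:taylor}, for small $\rho$, the point $q(o)$ lies strictly between $q(m_a)$ and $q(m_b)$ for two outer microphones $m_a,m_b$.

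By \eqref{eq:incl}, $\overline{\Omega'}$ contains $q(m_a)$ and $q(m_b)$. It also contains a point $y\in E_o\cap\Pi\cap B\subset F_k\setminus A$. Since $F_j$ is unknown and $F_k$ is known, $\Omega'$ contains a point $z\in H_k\setminus\overline{H_j}$.

Near $q(o)$, the tetrahedron with vertices $q(m_a),q(m_b),y,z$ is a wedge with edge $A$. It shares the side $F_k$ with the wedge of $\Omega$, and it has a larger opening. Thus $\Omega\subset\Omega'$ near $q(o)$. On the other hand, the segment $(q(o),z]$ lies in $\Omega'\setminus\overline\Omega$. In view of Lemma~\ref{lem:lock}, this contradicts Corollary~\ref{cor:arrival}(iii). \qed

\subsection{Proof of Theorem~\ref{th:poly}}

The face and edge cases are ruled out as in Section~\ref{sec:faceedge}. In the vertex case, we transfer the problem to the sphere of directions at $v$.

Take $v$ as the origin. By \eqref{eq:incl} and Lemma~\ref{lem:lock}, $0\in\partial\Omega'$. Let $\mathcal C,\mathcal C'\subset\mathcal C_K$ be the open tangent cones of $\Omega,\Omega',K$ at $0$, and let $\Sigma,\Sigma'\subset\Sigma_K$ be their traces on $\Sph$. These traces are convex domains, since a known wall passes through $0$. Put $\sigma=s/|s|$ and $\mu(m)=m/|m|$. By (R3), $\mu(m)\neq\sigma$ for $m$ near $o$.

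\begin{lemma}\label{lem:link}
For every inner microphone $m$ and every $\lambda>0$, we have $G^\Sigma_\lambda(\sigma,\mu(m))=G^{\Sigma'}_\lambda(\sigma,\mu(m))$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\Omega'$. Write $\tau=|s|+|m|$. Let $\mathcal C_R,\mathcal C_R'$ be the intersections of the cones with a large ball $B(0,R)$.

\emph{Step 1: the incoming waves.} Both rooms are polyhedral, so $\Omega=\mathcal C$ and $\Omega'=\mathcal C'$ in a neighborhood of $[s,0]\cup[0,m]$. Take a cutoff supported there and equal to $1$ near $[s,0]$. For some small $\gamma>0$, we have $|s-y|+|y|\geq|s|+4\gamma$ on the support of its gradient. By \eqref{eq:compare} and Lemma~\ref{lem:bounds},
\[
(G^\Omega_\lambda-G^{\mathcal C_R}_\lambda)(s,\cdot)=O(e^{-\lambda(|s|+2\gamma)})\quad\text{uniformly on }\Omega\cap B(0,\gamma).
\]
This difference solves the homogeneous equation there, with Neumann conditions on $\partial\Omega$. Caccioppoli's inequality gives the same bound in $H^1(\Omega\cap B(0,\gamma/2))$. Likewise, for small enough $\gamma$, the difference $(G^{\Omega'}_\lambda-G^{\mathcal C'_R}_\lambda)(m,\cdot)$ is $O(e^{-\lambda(|m|+2\gamma)})$ in $H^1(\Omega'\cap B(0,\gamma/2))$.

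\emph{Step 2: replacing the rooms by cones.} By \eqref{eq:touch}, Lemma~\ref{lem:lock} and compactness, there is $\varepsilon>0$ such that $\Omega$ and $\Omega'$ coincide in
\[
O=\{\varphi_m<\tau+3\varepsilon\}\setminus\overline B(0,\gamma/8).
\]
The cones also coincide in $O$. Indeed, $\varphi_m$ is convex and $\varphi_m(0)=\tau$, so each point of $O$ has a positive multiple in $O\cap B(0,\gamma)$.

Let $\chi_1$ vanish on $B(0,\gamma/4)$ and equal $1$ outside $B(0,\gamma/2)$. Let $\chi_2$ equal $1$ on $\{\varphi_m\leq\tau+\varepsilon\}$ and vanish on $\{\varphi_m\geq\tau+2\varepsilon\}$. Write \eqref{eq:compare} at $(s,m)$ with $\chi=\chi_1\chi_2$, once for $(\Omega,\Omega')$ and once for $(\mathcal C_R,\mathcal C_R')$.

Outside $B(0,\gamma/2)$, both integrals are $O(e^{-\lambda(\tau+\varepsilon/2)})$. Inside this ball, they differ by $O(e^{-\lambda(\tau+\gamma)})$, by Step 1 and Lemma~\ref{lem:bounds}. Since $\tau<T_*$, the domains $\mathcal C_R$ and $\mathcal C'_R$ sound alike at $m$ until some time larger than $\tau$.

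By \eqref{eq:PW} and finite propagation speed, the impulse responses of the infinite cones also agree beyond time $\tau$. The heat kernel is obtained from the response by
\[
\Heat_t(s,m)=\big\langle p(m,t'),\,t'(4\pi t^3)^{-1/2}e^{-t'^2/4t}\big\rangle .
\]
Hence, for some $T>\tau$,
\begin{equation}\label{eq:heatcone}
\Heat^{\mathcal C}_t(s,m)-\Heat^{\mathcal C'}_t(s,m)=O(e^{-T^2/4t})\qquad(t\to0).
\end{equation}

\emph{Step 3: separation of variables.} Let $(\nu_k^2-\frac14,f_k)$, with $\nu_k\geq\frac12$, be the Neumann eigenpairs of $\Sigma$. The heat kernel of the cone is given by \cite{Che}
\[
\Heat^{\mathcal C}_t(s,m)=\frac{e^{-(|s|^2+|m|^2)/4t}}{2t\sqrt{|s||m|}}\sum_kI_{\nu_k}\Big(\frac{|s||m|}{2t}\Big)f_k(\sigma)f_k(\mu(m)),
\]
where $I_\nu$ is the modified Bessel function. Let $c_\nu$ be the sum $\sum_{\nu_k=\nu}f_k(\sigma)f_k(\mu(m))$ minus its counterpart for $\Sigma'$. By \eqref{eq:LY}, $\sum_{\nu\leq N}|c_\nu|$ grows at most polynomially in $N$.

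The function $\Psi(z)=\sum_\nu c_\nu I_\nu(z)$ is bounded near $0$. By \eqref{eq:heatcone}, it is $O(e^{-(1+\eta)z})$ as $z\to+\infty$, for some $\eta>0$. For $\beta>0$, the Laplace transform of $I_\nu$ gives
\[
\sum_\nu c_\nu e^{-\nu\beta}=\sinh\beta\int_0^\infty e^{-z\cosh\beta}\,\Psi(z)\,dz .
\]
The left side is holomorphic for $\operatorname{Re}\beta>0$, and bounded on each half-plane $\operatorname{Re}\beta\geq\beta_0>0$. The right side is holomorphic, odd and bounded on the strip $|\operatorname{Re}\beta|\leq\beta_0$, provided $\cosh\beta_0<1+\eta$. Together they define an odd bounded entire function, which vanishes by Liouville's theorem.

So all the $c_\nu$ vanish. The heat kernels of $\Sigma$ and $\Sigma'$ therefore agree at $(\sigma,\mu(m))$, and so do their Green functions.
\end{proof}

Step 3 reflects the analyticity of the conic wave kernel behind the diffracted front, which can be read from the formulas of Cheeger and Taylor \cite{CT}.

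We now repeat the first arrival argument on $\Sph$. Put
\[
\psi_m=d(\sigma,\cdot)+d(\cdot,\mu(m)),\qquad \theta(m)=\min_{\cl(\Sigma_K\setminus\overline\Sigma)}\psi_m .
\]
A side of $\Sigma$ is called known or unknown according to its wall. By Lemma~\ref{lem:link} and Corollary~\ref{cor:arrival}(ii),
\begin{equation}\label{eq:theta}
\min_{\cl(\Sigma_K\setminus\overline{\Sigma'})}\psi_m=\theta(m)\quad\text{at each inner microphone }m.
\end{equation}

\paragraph{The first arrival in $\Sigma$}
Let $x\in\cl(\Sigma_K\setminus\overline\Sigma)$. By \eqref{eq:touch}, the derivative of $\varphi_m$ at $0$ in the direction $x$ is nonnegative. That is, $x\cdot\sigma+x\cdot\mu(m)\leq0$ for all $m$ near $o$. Since $x\neq\mu(o)$, the inequality is strict at $m=o$. Hence $\theta>\pi$ near $o$.

Along geodesics leaving $\sigma$ or $\mu(m)$, up to length $\pi$, the function $\psi_m$ is nondecreasing. Its derivative vanishes only on the arc $[\sigma,\mu(m)]$ and on the antipodal arc, where $\psi_m$ takes its extreme values. Neither arc meets $\cl(\Sigma_K\setminus\overline\Sigma)$. It follows, as for \eqref{eq:touch}, that $\theta(m)$ is attained only on unknown sides. It also follows that $\Gamma=\{\psi_o=\theta(o)\}$ is a smooth radial graph about $\mu(o)$ that avoids $\pm\mu(o)$.

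At a critical point of $\psi_m$ inside an unknown side, let $d_1,d_2$ be the two distances. The two geodesics meet the side at angles with a common sine $S\neq0$. The second derivative along the side is
\[
S^2(\cot d_1+\cot d_2)=S^2\,\frac{\sin(d_1+d_2)}{\sin d_1\sin d_2}<0,
\]
because $\pi<d_1+d_2<2\pi$. So $\theta(m)$ is attained only at vertices of $\Sigma$. By (R3), it is attained at a single vertex $w$, the same for all $m$ near $o$.

One side at $w$ is unknown. The other is known, since otherwise $\Sigma$ would contain the smooth domain $\{\psi_o<\theta(o)\}$ near its vertex $w$.

\paragraph{The first arrival in $\Sigma'$}
Let $x$ minimize $\psi_o$ on $\cl(\Sigma_K\setminus\overline{\Sigma'})$, and put $g(m)=\psi_m(x)-\psi_m(w)$. By \eqref{eq:theta}, $g(o)=0$ and $g\geq0$ at $m_5,\dots,m_8$.

Both $x$ and $w$ lie on $\Gamma$. Up to the factor $1/|o|$, the vector $\nabla g(o)$ is the difference of the unit tangent vectors at $\mu(o)$ that point to $w$ and to $x$. Hence $|\nabla g(o)|\geq c|x-w|$, while $|D^2g|\leq C|x-w|$ near $o$. Lemma~\ref{lem:taylor} gives $x=w$ for small $\rho$.

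\paragraph{The contradiction}
In normal coordinates near $w$, the domain $\Sigma_K$ is a half-plane, and $\Sigma,\Sigma'$ are convex sectors in it. Both contain $\Sigma_K\cap\{\psi_o<\theta(o)\}$. The closed tangent cone of this set at $w$ is an intersection of two half-planes, and the direction of $\sigma$ is interior to it. It therefore contains one of the two rays of $\partial\Sigma_K$ issuing from $w$. Since the angle of $\Sigma$ is less than $\pi$, this ray is the known side of $\Sigma$. So the two sectors share this side.

The other wall at $w$ is unknown, so $\Sigma'$ has a point strictly beyond its great circle. The sector of $\Sigma'$ is therefore strictly larger than that of $\Sigma$. Thus $\Sigma\subset\Sigma'$ near $w$, and $w\in\cl(\Sigma'\setminus\overline\Sigma)$. This contradicts Corollary~\ref{cor:arrival}(iii) on $\Sph$. \qed

\section{A shape optimization formulation}\label{sec:optim}

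Limits of convex polyhedra are arbitrary convex bodies. Uniqueness among all convex rooms is therefore what is needed to fit a shape without bounding its number of walls.

Assume the hypotheses of Theorem~\ref{th:convex}, with $\rho<\rho_0$. Let $\mathscr K$ be the set of pairs $(\Omega',s')$ such that $\Omega'\subset B(o,1/\delta)$ is a room containing the balls of radius $\delta$ about $s',m_0,\dots,m_4$, and $|s'-m_i|\geq\delta$ for each $i$. Choose $\delta$ so that $(\Omega,s)\in\mathscr K$. By Blaschke's theorem, $\mathscr K$ is compact when rooms are compared in the Hausdorff distance $d_H$.

Fix a Gaussian filter $\kappa$, as in \cite{DFPS}, and a duration $T_{\max}>0$. Let $\mathcal F_N(\Omega',s')\in\R^{5N}$ list the values of the five signals $\kappa*p^{\Omega',s'}(m_i,\cdot)$ at $N$ equispaced times spanning $[0,T_{\max}]$. Write $\|\cdot\|_N$ for the root mean square. Given data $\mathbf x=\mathcal F_N(\Omega,s)+\mathbf e$, consider
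\begin{equation}\label{eq:P}\tag{$\mathscr P_N$}
\boxed{\;\inf_{(\Omega',s')\in\mathscr K}\|\mathbf x-\mathcal F_N(\Omega',s')\|_N^2.\;}
\end{equation}

\begin{corollary}
Under these hypotheses, Problem~\eqref{eq:P} has a solution for all data. For every $\varepsilon>0$ there are $N_0$ and $\eta>0$ such that, if $N\geq N_0$ and $\|\mathbf e\|_N\leq\eta$, every solution satisfies $d_H(\Omega',\Omega)+|s'-s|<\varepsilon$.
\end{corollary}

\begin{proof}
Let $(\Omega_n,s_n)\to(\Omega',s')$ in $\mathscr K$. For each small $a>0$, the room $\Omega_n$ eventually lies between the dilates of $\Omega'$ about $o$ with ratios $1\pm a$. Theorem~\ref{th:mono} and scaling then give $G^{\Omega_n}_\lambda(s_n,m_i)\to G^{\Omega'}_\lambda(s',m_i)$ for all large $\lambda$. By \eqref{eq:series} and the on-diagonal bound in \eqref{eq:LY}, the responses are bounded in $\mathcal S'(\R)$. Since their Laplace transforms converge, they converge in $\mathcal S'(\R)$.

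The filtered signals thus define a continuous map $\mathcal F:\mathscr K\to C([0,T_{\max}])^5$. This proves existence.

If $\mathcal F(\Omega',s')=\mathcal F(\Omega,s)$, the filtered signals agree on $\R$, because they are entire functions of time. The Fourier transform of $\kappa$ has no zero, so the responses agree. Theorem~\ref{th:convex} then gives $(\Omega',s')=(\Omega,s)$.

By compactness, the $L^2$ distance from $\mathcal F(\Omega',s')$ to $\mathcal F(\Omega,s)$ is bounded below on the set where $d_H(\Omega',\Omega)+|s'-s|\geq\varepsilon$. The set $\mathcal F(\mathscr K)$ is equicontinuous, so Riemann sums converge uniformly on it. Hence there are $\eta>0$ and $N_0$ such that $\|\mathcal F_N(\Omega',s')-\mathcal F_N(\Omega,s)\|_N>2\eta$ on that set for $N\geq N_0$. At a solution of \eqref{eq:P}, this quantity is at most $2\|\mathbf e\|_N$.
\end{proof}

\section{Conclusion and open issues}

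A small generically placed array determines a convex polyhedral room with rigid walls from the exact wave field, including the walls whose first-order image sources are occluded. The room is always identified among convex polyhedra. It is identified among all convex bodies when no wall is first reached at a corner.

We do not know whether this last restriction is necessary. Lemma~\ref{lem:link} requires the competitor to be exactly conical near the corner, and a curved competitor might imitate the diffracted wave for some time. We also do not know the least possible number of microphones, or whether one array size can serve for all rooms. The stability in Section~\ref{sec:optim} comes from compactness and has no rate, although the uniformity of Theorem~\ref{th:mono} suggests a way to obtain one. Finally, absorbing walls and non-convex rooms lie outside the scope of our monotonicity inequality and will need other ideas.

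\end{document}
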